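# Splitting the Solution: A Short Proof for Group Steiner Trees on Bounded Treewidth Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Steiner Tree (GST) problem asks for a cheapest tree that connects a root to each of $k$ groups of vertices in an undirected $n$-vertex graph. The costs are nonnegative and lie on the edges (EW-GST) or on the nodes (NW-GST). Chalermsook, Das, Laekhanukit and Vaz [SODA'17] showed that, on graphs of treewidth $w$, both problems embed with no loss in cost into a degree-constrained instance on a tree of height $O(\log n)$ and size $n^{\tilde O(w^2)}$. They deduced an $O(\log n\log k)$-approximation by LP rounding. Later work reduced the size and running time to $n^{O(w\log w)}$.

We give a short proof of both the embedding and the approximation, with size and running time $n^{O(w)}$. Our tree is defined by one recursion on pairs of subsets of a bag, and needs no consistency rules. A deterministic greedy procedure replaces the linear program and its rounding. The only outside result we use is the computation of a balanced tree decomposition.

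## 1 Introduction

An instance of the Group Steiner Tree (GST) problem consists of an undirected graph $G=(V,E)$ on $n$ vertices, a root $r\in V$, and groups $S_1,\dots,S_k\subseteq V$. We seek a cheapest tree that contains $r$ and meets every group. Nonnegative costs are placed on the edges (EW-GST) or on the nodes (NW-GST).

On trees, Garg, Konjevod and Ravi [15] gave an $O(\log n\log k)$-approximation, and Halperin and Krauthgamer [19] proved a nearly matching conditional hardness result. Chalermsook, Das, Laekhanukit and Vaz [7] obtained the same ratio on graphs of treewidth $w$, in time $n^{\tilde O(w^2)}$. Their main theorem constructs a *GST-tree-sparsifier*: a shallow tree instance with degree constraints whose solutions match those of $G$ in cost and in the groups they cover.

**Previous Techniques and Barriers.** The proofs of this theorem that we know of unfold a dynamic program whose states record which *pairs* of vertices in a bag are connected. Such records could justify one another in a circle, and much of the work goes into excluding this.

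In [7], a state has three relations on the bag and a partial order on pairs, and soundness takes three inductions. Chalermsook, Das, Even, Laekhanukit and Vaz [6] gave a cleaner proof, with the bound $n^{O(w\log w)}$. They keep two relations, one for connectivity below the bag and one for connectivity in the whole solution, and they prove that local consistency rules force both to be correct. Dinitz, Kortsarz and Li [12] also label bags with connectivity information. They obtain the same time bound for a version with degree bounds. All three papers finish by solving a linear program and rounding it at random.

### 1.1 Our Contributions

We reprove the main theorem of [7] and its corollary (Theorem 1.2 and Corollary 1.1 there) with a smaller exponent. Throughout, $w=\max\{1,\mathrm{tw}(G)\}$, the factor $\log k$ is read as at least $1$, and running times omit a factor polynomial in the input length. An $(\alpha,\beta)$ sparsifier has distortion $\alpha$ and size $\beta$; Section 3 recalls the full definition.

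**Theorem 1.1.** *For every instance of EW-GST or NW-GST, a $(1,n^{O(w)})$ GST-tree-sparsifier can be constructed deterministically in time $n^{O(w)}$.*

**Corollary 1.1.** *EW-GST and NW-GST have deterministic $O(\log n\log k)$-approximation algorithms that run in time $n^{O(w)}$. The constant in the ratio does not depend on $w$.*

The proof uses no relations or partitions on bags, no local-to-global consistency lemma, no linear program and no probability. One construction serves both edge and node costs.

### 1.2 Overview of Our Techniques

We view a solution as growing from the root, one edge at a time. A subproblem says: *the vertices of $A$ have been reached; now reach those of $B$.* Here $A$ and $B$ are subsets of a bag. A subproblem is solved either by at most one edge, or by three subproblems in a row. Each of the three relies only on what was reached before it, so circular reasoning cannot occur.

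To see that logarithmic depth suffices, we cut the solution at the current bag, list the pieces in the order in which they grow, and take the median piece. The parts before and after it each have at most half of the edges. The median piece is a single edge or lies below one child of the bag. So every step either halves the solution or descends in the tree decomposition. There are $O(\log n)$ steps with $2^{O(w)}$ choices each.

To solve the tree instance, we offer a reward for each newly covered group and recursively maximize reward minus cost. Each level of the recursion adds one to the factor that we lose.

### 1.3 Further related work

**Sources of the Ideas.** The sparsifier, with its pick-one and pick-all nodes, is due to [7]. Recursing on the midpoint of a walk goes back to Savitch [22], and Chekuri and Pál [10] brought it to GST. Grandoni, Laekhanukit and Li [17] and Ghuge and Nagarajan [16] recurse on balanced splits of a solution tree, in quasi-polynomial time. Our median split is the rule used in weight-balanced search trees [21]. A recursion that advances in one of two measures appears in work on planar digraphs [14, 9].

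Section 4 is a variant of the recursive greedy algorithm of [10], and uses its charging argument; see also [8]. Those algorithms guess budgets or coverage targets for their recursive calls. We avoid the guesses by subtracting the cost from a reward whose weight changes with the level. This resembles the distorted objectives of Feldman [13] and Harshaw et al. [20]. A general LP-based treatment of dynamic programs with side constraints is given in [1].

**Recent Polynomial-Time Results.** For EW-GST on general graphs, Hajiaghayi and Yun [18] achieve ratio $O(\log n\log k)$, and Belgi and Nutov [2] achieve $O(\log^2k)$; see also Chen and Zhu [11]. These results supersede the edge-weighted case of Corollary 1.1, but they are approximation guarantees rather than lossless embeddings. For NW-GST, Belgi and Nutov [3] rule out a deterministic polynomial-time polylogarithmic ratio under the Satisfiability Hypothesis. They also give ratio $O(F\log^2k)$ on graphs with an excluded minor, where $F$ depends on the minor. This covers bounded treewidth, with a ratio that grows with $w$.

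## 2 Preliminaries

**Costs and Arcs.** We allow costs $c\ge 0$ on both vertices and edges, which includes EW-GST and NW-GST. The cost of a subgraph is the total cost of its vertices and edges. Each edge $uv$ gives two *arcs*, $(u,v)$ and $(v,u)$. The arc $(u,v)$ has tail $u$, head $v$, and cost $c(uv)+c(v)$. For an arc set $F$, let $V(F)$ be the set of endpoints of its arcs.

We assume $n\ge4$, adding isolated vertices if necessary. We also assume $c(r)=0$. Every solution pays $c(r)$, so restoring this cost cannot worsen an approximation ratio. Section 3.2 says how to restore it in the sparsifier. Now a tree containing $r$ costs the same as its arcs when it is oriented away from $r$.

**Tree Decomposition.** A tree decomposition of $G$ is a tree $\mathcal T$ with a bag $X_t\subseteq V$ at each node $t$. Both ends of each edge lie together in some bag, and the nodes whose bags contain any given vertex form a nonempty subtree. The treewidth $\mathrm{tw}(G)$ is the least possible value of $\max_t|X_t|-1$.

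**Theorem 2.1 ([4, 5]).** *In deterministic time $2^{O(w)}\mathrm{poly}(n)$, one can compute a rooted tree decomposition of $G$ of height $O(\log n)$ in which every node has at most two children and every bag has $O(w)$ vertices.*

Fix such a decomposition, with root $t_0$, and add $r$ to all bags. Let $b=O(w)$ be the largest bag size. Let $h(t)$ be the height of the subtree rooted at $t$, and let $V_t$ be the union of the bags in that subtree. For every child $s$ of $t$:

- **(T1)** $V_s\cap X_t\subseteq X_s$.
- **(T2)** All neighbors of a vertex in $V_s\setminus X_t$ lie in $V_s$.

Indeed, let $v\in V_s$, and consider the subtree of nodes whose bags contain $v$. If it includes $t$, then it includes $s$. Otherwise it lies within the subtree rooted at $s$, and every edge at $v$ lies in one of its bags.

## 3 Constructing the sparsifier

We use the definition of [7]. An instance of *Degree-Constrained GST* (DC-GST) consists of an edge-weighted tree $T$ with root $r'$, groups $S'_1,\dots,S'_k\subseteq V(T)$, and a function $\phi:V(T)\to\{1,\dots,n\}$. A subgraph of $T$ is *canonical* if each of its nodes $x$ has degree exactly $\phi(x)$ in it. A subgraph of $G$ *covers* group $i$ if it connects $r$ to $S_i$. A subgraph of $T$ covers group $i$ if it connects $r'$ to $S'_i$.

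The instance is an $(\alpha,\beta)$ *GST-tree-sparsifier* if $T$ has height $O(\log n)$, has at most $\beta$ nodes, and satisfies:

- **Completeness.** For every $H\subseteq G$, some canonical $H'\subseteq T$ covers exactly the same groups and has $c(H')\le\alpha\,c(H)$.
- **Soundness.** For every canonical $H'\subseteq T$, some $H\subseteq G$ covers exactly the same groups and has $c(H)\le c(H')$.

A subgraph that misses its root covers nothing and is matched by the empty subgraph. We therefore consider only subgraphs that contain their root.

### 3.1 Tasks

**Definition 1.** An arc set $F$ *realizes* $A\to B$ if every vertex of $B\cup V(F)$ can be reached from $A$ by a directed path in $F$, possibly of length zero.

For a node $t$ of $\mathcal T$, sets $A,B\subseteq X_t$ and an integer $d\ge0$, we define a tree $T(t,A,B,d)$. Its root is a *task node* of *level* $d$, with the following children.

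- For each arc set $Y$ with $|Y|\le1$ that realizes $A\to B$, there is a *purchase leaf* that *buys* $Y$. The edge to this leaf costs $c(Y)$.

- If $d\ge1$, there is a *split node* for each triple $(s,C,D)$, where $s$ is $t$ or a child of $t$, $C\subseteq X_t$, and $D\subseteq X_t\cap X_s$. Its three children are the roots of fresh copies of
$$T(t,\,A,\,C,\,d-1),\qquad T(s,\,C\cap D,\,D,\,d-1),\qquad T(t,\,C\cup D,\,B,\,d-1).$$
All edges at a split node cost zero.

A *plan* for a task node is a subtree rooted at that node which keeps exactly one child of each of its task nodes and all three children of each of its split nodes. Some task nodes have no plan.

### 3.2 The tree instance

The sparsifier is
$$T=T(t_0,\{r\},\emptyset,d_0),\qquad d_0=h(t_0)+\lceil\log_2n\rceil=O(\log n),$$
and $r'$ is its root.

**Size of the instance:** The height of $T$ is at most $2d_0+1$. A task node has at most $n^2$ purchase leaves and $3\cdot4^b$ split nodes as children, and hence at most $9\cdot4^b$ task nodes as grandchildren. So $T$ has $O\big(n^2(9\cdot4^b)^{d_0}\big)=n^{O(w)}$ nodes, and it can be built in time $n^{O(w)}$.

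**Groups:** A purchase leaf belongs to $S'_i$ if it buys an arc with head in $S_i$. The root $r'$ belongs to $S'_i$ if $r\in S_i$.

**Degree constraints:** Set $\phi=1$ at $r'$ and at purchase leaves, $\phi=2$ at the other task nodes, and $\phi=4$ at split nodes. Every plan for $r'$ is then canonical. Conversely, the component of $r'$ in a canonical subgraph is a plan for $r'$. Such a plan uses exactly one edge at $r'$, so a nonzero cost $c(r)$ can be restored by adding it to every edge at $r'$.

### 3.3 Completeness

**Lemma 3.1.** *Let $A,B\subseteq X_t$. Suppose that $F$ realizes $A\to B$, that $V(F)\subseteq V_t$, and that $|F|\cdot2^{h(t)}\le2^d$. Then the root of $T(t,A,B,d)$ has a plan that buys each arc of $F$ exactly once and buys no other arc.*

*Proof.* We use induction on $d$. If $|F|\le1$, take the leaf that buys $F$. So assume $|F|\ge2$, which forces $d\ge1$.

*Listing the arcs.* We list the arcs of $F$ one at a time. Call a vertex *reached* if it is in $A$ or is the head of an arc already listed. At each step, list a new arc whose tail is reached, **preferring one whose tail is outside $X_t$**. Since $F$ realizes $A\to B$, all of $F$ gets listed and all of $B$ gets reached.

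Start a new *run* at each arc whose tail is in $X_t$. The first arc starts a run, because $A\subseteq X_t$. We have:

> $(*)$ In a run, the tail of every arc after the first lies outside $X_t$ and is the head of an earlier arc of the same run.

Indeed, if that tail had been reached before the run began, the arc would have been preferred to the first arc of the run.

*Splitting the list.* Let $F_2$ be the run that contains the $\lceil|F|/2\rceil$-th arc. Let $F_1$ and $F_3$ consist of the arcs before and after this run, so that $|F_1|,|F_3|\le|F|/2$. Let $C$ be the set of vertices of $X_t$ reached before $F_2$ begins, and let $D=V(F_2)\cap X_t$. Then $C\cup D$ is the set of vertices of $X_t$ reached by the end of $F_2$.

- $F_1$ realizes $A\to C$, by the listing rule.
- $F_2$ realizes $C\cap D\to D$, by $(*)$ and because its first tail is in $C\cap D$.
- $F_3$ realizes $C\cup D\to B$. Each of its tails is in $C\cup D$ or is the head of an earlier arc of $F_3$. This follows from the listing rule for tails in $X_t$, and from $(*)$ for the others. Also, each vertex of $B\subseteq X_t$ is in $C\cup D$ or is a head in $F_3$.

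*Choosing $s$.* If $F_2$ is a single arc, let $s=t$, and note that $|F_2|\le|F|/2$. Otherwise, by $(*)$, the first head of $F_2$ is outside $X_t$. It therefore lies in $V_s\setminus X_t$ for some child $s$ of $t$. Applying (T2) and $(*)$ to the arcs of the run in order gives $V(F_2)\subseteq V_s$. Then (T1) gives $D\subseteq X_s$.

In both cases the split node $(s,C,D)$ exists, and each of $|F_1|2^{h(t)}$, $|F_2|2^{h(s)}$ and $|F_3|2^{h(t)}$ is at most $2^{d-1}$. By induction, its three children have plans that buy $F_1$, $F_2$ and $F_3$. Together they give the required plan. $\square$

Now let $H\subseteq G$. Take a spanning tree of the component of $r$ in $H$, and orient it away from $r$. Its arc set $F$ realizes $\{r\}\to\emptyset$ and has $|F|<n$. Lemma 3.1 gives a plan for $r'$ of cost $c(F)\le c(H)$. This plan covers exactly the groups that contain $r$ or a head of $F$, and these are the groups covered by $H$.

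### 3.4 Soundness

**Lemma 3.2.** *The set $F$ of arcs bought by any plan for the root of $T(t,A,B,d)$ realizes $A\to B$.*

*Proof.* We use induction on $d$. If the plan chooses a purchase leaf at its root, the claim holds by definition. Otherwise $F=F_1\cup F_2\cup F_3$, where by induction the three sets realize $A\to C$, $\;C\cap D\to D$ and $C\cup D\to B$. Starting from $A$, we can therefore reach $C\cup V(F_1)$, then $D\cup V(F_2)$, and then $B\cup V(F_3)$. $\square$

Now let $H'\subseteq T$ be canonical, and let $F$ be the set of arcs bought by the component of $r'$. By Lemma 3.2, $F$ realizes $\{r\}\to\emptyset$. Ignoring directions, $r$ and $F$ thus form a connected subgraph $H\subseteq G$ whose vertices are $r$ and the heads of $F$. It covers the same groups as $H'$, and $c(H)\le c(F)\le c(H')$.

This proves Theorem 1.1, for edge costs and node costs alike.

## 4 Solving the DC-GST instance greedily

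Assume that the GST instance is feasible, with optimum $\mathrm{opt}$. Discard the groups that contain $r$, so that only purchase leaves belong to groups of $T$. For a set $R$ of groups and a plan $P$, let $f_R(P)$ be the number of groups in $R$ that $P$ covers. Fix a number $\mu>0$.

**Greedy$(x,R)$**, for a task node $x$ of level $d$:

1. For each purchase leaf that is a child of $x$, the plan choosing that leaf is a *candidate*.
2. For each split node that is a child of $x$, let $x_1,x_2,x_3$ be its children. For $j=1,2,3$ in order, compute $P_j=\text{Greedy}(x_j,R_j)$, where $R_j$ is $R$ minus the groups covered by $P_1,\dots,P_{j-1}$. If no call fails, the plan for $x$ formed from $P_1,P_2,P_3$ is a candidate.
3. Return a candidate $P$ of largest *score* $(d+1)\,\mu f_R(P)-c(P)$. If there is no candidate, fail.

A call visits each node below $x$ at most once, so its time is polynomial in $|V(T)|$ and the input length.

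**Lemma 4.1.** *For every plan $P^*$ for $x$ and every $R$, Greedy$(x,R)$ returns a plan of score at least $\mu f_R(P^*)-c(P^*)$.*

*Proof.* We use induction on the level $d$. It suffices to find one candidate with such a score. If $P^*$ chooses a purchase leaf at $x$, then $P^*$ is such a candidate.

Otherwise $P^*$ chooses a split node, with subplans $P_1^*,P_2^*,P_3^*$. By induction, the three calls at this split node succeed, and
$$d\,\mu f_{R_j}(P_j)-c(P_j)\ \ge\ \mu f_{R_j}(P_j^*)-c(P_j^*)\qquad(j=1,2,3).$$
Let $P$ be the resulting candidate. By the choice of the sets $R_j$, we have $\sum_jf_{R_j}(P_j)=f_R(P)$. A group of $R$ that is covered by $P^*$ but not by $P$ lies in every $R_j$, so $\sum_jf_{R_j}(P_j^*)\ge f_R(P^*)-f_R(P)$. Adding the three inequalities gives
$$d\,\mu f_R(P)-c(P)\ \ge\ \mu f_R(P^*)-\mu f_R(P)-c(P^*).$$
Moving $\mu f_R(P)$ to the left proves the claim. $\square$

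*Proof of Corollary 1.1.* If $r$ reaches every group along arcs of cost zero, we have a solution of cost zero. Otherwise, let $L$ be the smallest positive arc cost, so that $L\le\mathrm{opt}$. Let $R$ be the set of all groups. While $R\ne\emptyset$, repeat the following step.

> Compute $P=\text{Greedy}(r',R)$ with $\mu=2L/|R|$. If $P$ has positive score, accept it and remove the groups it covers from $R$. Otherwise, double $L$.

By completeness, some plan for $r'$ covers all groups at cost at most $\mathrm{opt}$. By Lemma 4.1, the score of $P$ is therefore at least $2L-\mathrm{opt}$. So $L$ is doubled only when $2L\le\mathrm{opt}$. It follows that $L\le\mathrm{opt}$ throughout, and that the number of doublings is polynomial in the input length.

An accepted plan has positive score, so $f_R(P)\ge1$ and
$$c(P)\ \le\ 2(d_0+1)\,\mathrm{opt}\cdot\frac{f_R(P)}{|R|}.$$
In particular, at most $k$ plans are accepted, and the total time is $n^{O(w)}$. Since
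$$\frac{f_R(P)}{|R|}\ \le\ \frac1{|R|}+\frac1{|R|-1}+\dots+\frac1{|R|-f_R(P)+1},$$
these fractions sum to at most $1+\ln k$ over all accepted plans.

By soundness, each accepted plan gives a connected subgraph of $G$ that contains $r$, covers the same groups and costs no more. A spanning tree of the union of these subgraphs is a feasible solution. Its cost is at most
$$2(d_0+1)(1+\ln k)\,\mathrm{opt}=O(\log n\log k)\cdot\mathrm{opt}.\qquad\square$$
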